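# Learning Probabilistic Automata without a Distinguishability Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for state merging assume a gap between the suffix distributions of distinct states. We replace the gap by a scale-free condition, which we call $L_p$-distortion at most $\kappa$: the $L_1$ distance between two states is at most $\kappa$ times their $L_p$ distance. For every fixed $p>1$, such automata are KL-PAC learnable in time $N^{O(\kappa)}$, where $N$ collects the usual parameters and does not depend on how close the states are. The linear exponent is optimal for statistical query algorithms. Under the noisy parity assumption, we also obtain a class of automata that is hard to learn although its states can be efficiently tested for closeness at every accuracy.

## 1 Introduction

Suppose that the test used to compare the states of a probabilistic automaton is never misleading, in the sense that the distance it measures is within a factor $\kappa$ of the $L_1$ distance. Suppose also that distinct states may be arbitrarily close. Can the automaton be learned efficiently from samples?

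Some assumption is needed, since probabilistic deterministic finite automata (*PDFA*) can encode noisy parities (Kearns et al., 1994). The standard one is a *gap*: the suffix distributions of distinct states are at least $\mu$ apart in $L_\infty$. State merging then takes time polynomial in $1/\mu$, for acyclic automata (Ron et al., 1995) and for general ones (Clark and Thollard, 2004; Palmer and Goldberg, 2007). Balle et al. (2013) expressed such algorithms in terms of statistical queries, gave an adaptive variant, and showed that algorithms of this type must depend on $\mu$ in the worst case.

Guttman et al. (2005) pointed out that the $L_\infty$ distance can badly understate the difference between two distributions. They introduced $L_p$ gaps, and showed that state merging works with any oracle that tells distinct states apart. Their framework still needs a gap, because an oracle that uses $m$ samples can only separate states at $L_1$ distance $\Omega(1/m)$. If the only trouble with $L_\infty$ were understatement, then bounding the understatement should be enough: states that look close would be close, and could be merged at little cost.

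We show that this reasoning reaches the right conclusion for bounded $\kappa$ and fails for growing $\kappa$. Let $N$ be of the order of the product of $\kappa$, the number of states, the alphabet size, the expected length, and the inverse accuracy and confidence parameters.

- For each fixed $p>1$, PDFA of $L_p$-distortion at most $\kappa$ are learnable in time $N^{O(\kappa)}$, with no gap in any norm (Theorem 1).
- Our algorithm uses only statistical queries, and every such algorithm has complexity $N^{\Omega(\kappa)}$ (Theorem 2).
- Under the noisy parity assumption, no algorithm is polynomial in $\kappa$. Hence an efficient $L_1$ closeness test for states cannot take the place of the oracle of Guttman et al. (Theorem 3 and Corollary 1).

To our knowledge, Theorem 1 is the first polynomial guarantee for PDFA under a purely relative, pairwise condition. The closest conditions we know concern hidden Markov models: the singular value bounds of Hsu et al. (2012) and the observability condition used by Golowich et al. (2023). These require that distinct *mixtures* of states be distinguishable, and so force linear independence. Distortion constrains only pairs of states. Such conditions can be avoided when the learner may condition on prefixes of its choice (Liu and Moitra, 2025), whereas our learner receives independent strings.

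Section 2 fixes notation. Section 3 defines distortion and explains the obstacle to ordinary state merging. Section 4 describes the algorithm and Sect. 5 the lower bounds. We close with open questions. Pseudocode and the main proofs are in the appendices.

## 2 Notation

We follow Guttman et al. (2005). A PDFA $A$ has a state set $Q$, an alphabet $\Sigma$, an initial state $q_0$, a termination symbol $\zeta$, a transition function $\tau$, and next symbol distributions $\gamma(q,\cdot)$ on $\Sigma\cup\{\zeta\}$. Both $\tau$ and $\gamma$ extend to strings. The *suffix distribution* of $q$ is $P_q(s)=\gamma(q,s\zeta)$, and the target distribution is $P=P_{q_0}$. The states of *level* $t$ are
$$Q_t=\{\tau(q_0,x): |x|=t,\ \gamma(q_0,x)>0\}.$$
Cycles are allowed, so a state may belong to many levels.

The learner is given a bound $n$ on $|Q|$ and a bound $L$ on the expected number of symbols, including $\zeta$, emitted from any state. Equivalently, $\sum_{x\in\Sigma^*}\gamma(q,x)\le L$ for all $q$. It *learns* with parameters $\varepsilon,\delta\in(0,1)$ if, with probability at least $1-\delta$, its hypothesis $\widehat P$ satisfies $\mathrm{KL}(P\|\widehat P)\le\varepsilon$. Efficient learners must output hypotheses that can be evaluated in polynomial time. Arithmetic operations have unit cost.

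For $f:\Sigma^*\to\mathbb R$, write $f^y(s)=f(ys)$ and $\langle f\rangle=\sum_sf(s)$. For $1<p\le\infty$, let $p'=p/(p-1)$, with $p'=1$ when $p=\infty$. We use the inequality
$$\|f\|_p\le\|f\|_\infty^{1/p'}\|f\|_1^{1/p}\tag{1}$$
and Pinsker's inequality $\mathrm{KL}(P\|\widehat P)\ge\frac12\|P-\widehat P\|_1^2$, with natural logarithms.

A *statistical query* of tolerance $\alpha$ specifies a function $\psi:\Sigma^*\to[0,1]$ and receives any number within $\alpha$ of $P(\psi)=\sum_sP(s)\psi(s)$ (Kearns, 1993).

## 3 $L_p$-Distortion

**Definition 1 (Distortion).** *A PDFA has $L_p$-distortion at most $\kappa\ge1$ if, for every $t$ and all $q,q'\in Q_t$,*
$$\|P_q-P_{q'}\|_1\le\kappa\,\|P_q-P_{q'}\|_p .$$
*It has global $L_p$-distortion at most $\kappa$ if this holds for all $q,q'\in Q$.*

Comparing only states of a common level follows Ron et al. (1995), and is the weaker requirement. Every PDFA has $L_1$-distortion 1, so we take $p>1$. A bound on the $L_\infty$-distortion implies the same bound for every $p$.

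A gap of $\mu$ implies distortion at most $2/\mu$, but bounded distortion implies no gap. For example, let each state $q$ terminate with probability $\varphi(q)$ and otherwise emit a uniform symbol. Suppose that reading a uniform symbol halves $|\varphi(q)-\varphi(q')|$ or better, in expectation. Coupling two runs gives $\|P_q-P_{q'}\|_1\le4|\varphi(q)-\varphi(q')|$. The global $L_\infty$-distortion is thus at most 4, however close the values of $\varphi$ are.

### 3.1 Mixtures of States

Without a gap, a learner will merge distinct states, and its nodes become mixtures. We identify a node with the set $u\subseteq\Sigma^t$ of prefixes that reach it, and write $uy=\{xy:x\in u\}$. Define
$$w(u,q)=\sum_{x\in u:\ \tau(q_0,x)=q}\gamma(q_0,x),\qquad w(u)=\sum_qw(u,q),\qquad P_u=\sum_q\frac{w(u,q)}{w(u)}P_q .$$
We call $w(u)$ the *weight* of $u$, and write $\gamma(u,\cdot)$ for the next symbol distribution of $P_u$.

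**Definition 2 (Impurity).** *For $r\in\{1,p\}$, the $L_r$ impurity of $u$ is $I_r(u)=\sum_qw(u,q)\|P_q-P_u\|_r$.*

**Lemma 1.** *If the $L_p$-distortion is at most $\kappa$, then $I_1(u)\le2\kappa I_p(u)$.*

*Proof.* By convexity, Definition 1 and the triangle inequality,
$$\|P_q-P_u\|_1\le\kappa\sum_{q'}\frac{w(u,q')}{w(u)}\big(\|P_q-P_u\|_p+\|P_u-P_{q'}\|_p\big)$$
whenever $w(u,q)>0$. Multiply by $w(u,q)$ and sum over $q$. □

The learner observes $P_u$ rather than $P_q$. An impurity of size $\xi$ can cancel an $L_p$ difference of size $\xi$ between two later states. Merging those states then creates an $L_1$ impurity of size $\kappa\xi$. Errors may therefore be multiplied at every round of merging, and reducing the merge threshold by a polynomial factor does not compensate for this.

## 4 State Merging without a Gap

**Theorem 1.** *Let $1<p\le\infty$ and $N=\lceil10\,nL|\Sigma|\kappa/(\varepsilon\delta)\rceil$. For every PDFA with bounds $n,L$ and $L_p$-distortion at most $\kappa$, Algorithm 1 (Appendix A) outputs a PDFA whose distribution $\widehat P$ satisfies $\mathrm{KL}(P\|\widehat P)\le\varepsilon$ with probability at least $1-\delta$. It uses $N^{O(\kappa p')}$ samples and time. It can instead be run with $N^{O(\kappa p')}$ statistical queries of tolerance $N^{-O(\kappa p')}$. The implied constants are absolute.*

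The algorithm builds its hypothesis level by level. Like that of Clark and Thollard (2004), it smooths its estimates and sends rare transitions to a ground state. It differs in three ways.

- **Merges are delayed at random.** From each merged node we grow a prefix tree, and cut it where the weight falls below one of $D=O(\kappa)$ thresholds. An error on a given string has a noticeable effect in $L_p$ at only three of the thresholds. At a random threshold, the comparisons therefore feel only a $3/D$ fraction of the $L_1$ impurity, which outweighs the factor $2\kappa$ of Lemma 1. Trees cut by probability go back to Tunstall (1967), and the random choice is in the spirit of the shifting technique of Hochbaum and Maass (1985).
- **Candidates carry a charge.** Conditioning on a prefix can still amplify errors when the resulting suffix distribution has a large $L_p$ norm. The learner can observe this norm. It records the possible amplification as an integer charge, and merges only candidates of equal charge.
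- **Candidates are clustered.** The mixtures need not fall into well-separated groups, so we replace pairwise tests by $n$-median clustering.

By (1), $L_2$-distortion $\kappa$ implies $L_\infty$-distortion at most $\kappa^2$. Working directly in $L_2$ improves the exponent that this reduction would give from $O(\kappa^2)$ to $O(\kappa)$. The proof of Theorem 1 is in Appendix B.

## 5 Lower Bounds

Say that a statistical query algorithm has *complexity* $M$ if it makes at most $M$ queries, each of tolerance at least $1/M$. Its running time and hypothesis class are unrestricted.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every sufficiently large $\kappa$, each of the following holds for parameter settings with $\delta=1/4$ and arbitrarily large $N$.*

*(a) Learning PDFA of $L_\infty$-distortion at most $\kappa$ requires complexity at least $N^{c\kappa}$, even for $\varepsilon=1/100$.*

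*(b) Learning PDFA of global $L_\infty$-distortion at most $\kappa$ requires complexity at least $N^{c\sqrt{\kappa\ln\kappa}}$.*

For each fixed $p>1$, the statistical query complexity of learning under $L_p$-distortion $\kappa$ is therefore $N^{\Theta(\kappa)}$. Under either version of Definition 1, the exponent is bounded exactly when $\kappa$ is.

The hard automata chain together many parity automata of the kind used by Kearns et al. (1994). A single parity automaton has exponential distortion. We repair this by letting each state occasionally emit a *hint* that identifies it. The hints of each block are masked by the parity of the previous block, and they become geometrically more frequent along the chain. The first hints are too rare to observe, and each later block stays hidden as long as its predecessor does.

### 5.1 Testing States Does Not Imply Learning

We use the *noisy parity assumption* in its decision form (see Blum et al., 1993). It states that, for some fixed $\theta\in(0,1)$, no algorithm running in time polynomial in $d$ distinguishes the following sources with non-negligible advantage. The first outputs pairs $(x,e\cdot(-1)^{s\cdot x})$, where $s\in\{0,1\}^d$ is a uniform secret, $x$ is uniform, and $e$ is an independent sign of mean $\theta$. The second outputs uniform pairs.

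**Theorem 3.** *Under the noisy parity assumption, PDFA with at most $n$ states and global $L_\infty$-distortion at most $2n$ are not learnable in time polynomial in $n$, $L$, $1/\varepsilon$ and $1/\delta$, even over an alphabet of six symbols.*

**Corollary 1.** *Under the same assumption, there is a class of PDFA that is not efficiently learnable but has the following test. Given $\xi>0$ and samples from any two states $q,q'$ of an automaton in the class, the test runs in time polynomial in $n$, $L$, $1/\xi$ and $\log(1/\delta)$. With probability at least $1-\delta$, it accepts if $P_q=P_{q'}$ and rejects if $\|P_q-P_{q'}\|_1\ge\xi$.*

*Proof.* Take the class of Theorem 3. In the second case, $\|P_q-P_{q'}\|_2\ge\xi/(2n)$. The empirical distribution of $m$ samples has expected squared $L_2$ error at most $1/m$. Take $m=O(n^2/\xi^2)$ samples from each state, and accept if the empirical distributions are within $\xi/(4n)$ in $L_2$. This is correct with probability at least $2/3$, and a majority vote reduces the error to $\delta$. □

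Theorems 2 and 3 are proved in Appendix C.

## 6 Discussion and Conclusion

A gap ensures both that the test is informative and that the nodes being tested are pure. Bounded distortion provides only the first guarantee. This suffices for polynomial-time learning, but the parameter moves into the exponent.

We have not optimized the constants in Theorem 1, and its hypothesis has many more states than the target. When the target has an inverse-polynomial gap and large distortion, the earlier algorithms remain faster.

Two questions are left open. For global distortion, we have located the optimal exponent only between $\sqrt{\kappa\ln\kappa}$ and $\kappa$, up to constants. We also do not know whether bounded distortion with respect to the prefix distance $\max_y|\gamma(q,y)-\gamma(q',y)|$ implies polynomial-time learnability.

## A Pseudocode for the Learning Algorithm

Set
$$\ell=N^5,\qquad\rho=N^{-20},\qquad\lambda=(\rho/2)^{p'},\qquad D=\lceil6000\kappa\rceil .$$
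The algorithm uses three kinds of estimates, supplied by Lemma 6.

- **(E1)** For each child $u\sigma$ that it examines, a number $\widehat w(u\sigma)$ within $\lambda^{D+1}/3$ of $w(u\sigma)$.
- **(E2)** For each candidate $c$, a finitely supported function $\widehat P_c$ with $\|\widehat P_c-P_c\|_p\le\rho$.
- **(E3)** For each node $u$, a distribution $\widehat\gamma(u,\cdot)$ within $\rho$ of $\gamma(u,\cdot)$ in $L_1$, all of whose entries are at least $\rho/(8|\Sigma|)$.

Given weighted points in a finite metric space, the *$n$-median problem* asks for at most $n$ of the points, the centers, that minimize the weighted sum of distances to the nearest center. Charikar et al. (2002) give a polynomial-time algorithm with approximation ratio $20/3<7$, which we use for clustering.

**Algorithm 1.** State merging at random cuts

```
Create the root {empty string} at level 0, with charge g = 1
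(whenever a root v is created, draw j(v) uniformly from {1,…,D})
for t = 0,…,ℓ−2 do
    foreach node u of level t and σ ∈ Σ do
        Let v be the root of the tree containing u, and j = j(v)
        if ŵ(uσ) > λ^j then
            Add uσ to the tree of v as a node of level t+1
        else if ŵ(uσ) > λ^(j+1) then
            Declare c = uσ a candidate of v, with charge
            g(c) = ⌈ g(v) · (1/4 + 500κ(‖P̂_c‖_p + ρ)) ⌉
        else send the edge (u,σ) to the ground state
    Send the edges of candidates with charge above ℓ to the ground state
    for g = 1,…,ℓ do
        Solve n-median on the candidates of level t+1 and charge g,
            with weights ŵ(c) and distances ‖P̂_c − P̂_c′‖_p
        Merge each nonempty cluster into a root of level t+1 and charge g
Send all Σ-edges leaving level ℓ−1 to the ground state
Give each node u the next symbol distribution γ̂(u,·)
Let the ground state loop to itself and be uniform on Σ ∪ {ζ}
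```

Roots count as nodes. Candidates and the ground state do not.

## B Proof of Theorem 1

The proof has five parts:

(i) A random cut exposes little of any fixed error (Lemma 2).

(ii) Growing a tree therefore contracts impurity per unit of charge, and keeps charges small on average (Lemma 3).

(iii) Clustering increases impurity by at most a constant factor, up to estimation error (Lemma 4).

(iv) These bounds control the KL-divergence (Lemma 5).

(v) The estimates can be computed efficiently (Lemma 6).

Until part (v), assume (E1)–(E3). The estimates may depend arbitrarily on the past of the run. Expectations are over the choices $j(v)$.

The nodes of one level are disjoint sets of prefixes, as are the candidates of one level. Hence
$$\sum_{\text{nodes }u}w(u)\le L,\qquad\sum_{\text{candidates }c}w(c)\le L.\tag{2}$$
By (E1), each candidate $c$ of a root with $j(v)=j$ satisfies
$$\tfrac23\widehat w(c)\le w(c)\le\tfrac43\widehat w(c),\qquad\tfrac12\lambda^{j+1}\le w(c)\le2\lambda^j.\tag{3}$$

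**Lemma 2.** *Let $F\ge0$ be summable on $\Sigma^*$, and let $|f|\le F$ pointwise. There are numbers $\Phi_1,\dots,\Phi_D$, depending only on $f$ and $F$, with*
$$\frac1D\sum_j\Phi_j\le\frac3D\|f\|_1+\rho\langle F\rangle$$
*and the following property. If $Y$ is prefix-free and $\lambda^{j+1}/2\le\langle F^y\rangle\le2\lambda^j$ for all $y\in Y$, then $\sum_{y\in Y}\|f^y\|_p\le\Phi_j$.*

*Proof.* Put
$$B_j=\{s:\lambda^{j+2}<F(s)\le2\lambda^j\},\qquad\Phi_j=\sum_{s\in B_j}|f(s)|+\rho\langle F\rangle.$$
Since $2\lambda\le1$, each string lies in at most three of the sets $B_j$. This gives the bound on the average.

Fix $y\in Y$. Every extension $s$ of $y$ has $F(s)\le2\lambda^j$. If $s\notin B_j$, it follows that
$$|f(s)|\le\lambda^{j+2}\le2\lambda\langle F^y\rangle\le\rho^{p'}\langle F^y\rangle .$$
By (1), the part of $f^y$ coming from these strings has $L_p$ norm at most $\rho\langle F^y\rangle$. Bound the $L_p$ norm of the remaining part by its $L_1$ norm. Distinct members of $Y$ have disjoint sets of extensions, so summing over $y$ gives the claim. □

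Let $v$ be a root, and put $F=w(v)P_v$ and $f_q=w(v,q)(P_q-P_v)$. Both $w(v,q)P_q$ and $w(v,q)P_v$ lie between $0$ and $F$. Thus $|f_q|\le F$, and also $\sum_q\|f_q\|_1=I_1(v)$.

If $u=vy$ has positive weight, then $F^y=w(u)P_u$. Substituting $P_q^y=\gamma(q,y)P_{\tau(q,y)}$ and $P_v^y=\langle P_v^y\rangle P_u$ gives
$$w(v,q)\,\gamma(q,y)\,\big(P_{\tau(q,y)}-P_u\big)=f_q^y-\langle f_q^y\rangle P_u,$$
where the left side is read as zero if $\gamma(q,y)=0$. The $L_r$ norms of the left sides sum to $I_r(u)$. Therefore
$$I_r(u)\le\sum_q\Big(\|f_q^y\|_r+\|f_q^y\|_1\|P_u\|_r\Big),\qquad r\in\{1,p\}.\tag{4}$$

**Lemma 3.** *Condition on the run up to the creation of a root $v$, before $j(v)$ is drawn. With sums ranging over the candidates of $v$,*
$$\mathbb E\sum_c\frac{I_p(c)}{g(c)}\le\frac1{125}\,\frac{I_p(v)}{g(v)}+4n\rho\,w(v),\qquad\mathbb E\sum_cw(c)g(c)\le\frac34w(v)g(v)+w(v).$$

*Proof.* The candidates are the sets $vy$ for $y$ in a prefix-free set $Y$. By (3), this set meets the condition of Lemma 2 with $j=j(v)$. The functions $F$ and $f_q$ are fixed before $j(v)$ is drawn.

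By (E2), $g(c)\ge g(v)\max\{1/4,\ 500\kappa\|P_c\|_p\}$. Hence (4) gives
$$\sum_c\frac{I_p(c)}{g(c)}\le\frac1{g(v)}\sum_q\sum_{y\in Y}\Big(4\|f_q^y\|_p+\frac{\|f_q^y\|_1}{500\kappa}\Big).$$
Applying Lemma 2 to each $f_q$, the expectation is at most
$$\frac1{g(v)}\Big[\Big(\frac{12}D+\frac1{500\kappa}\Big)I_1(v)+4n\rho\,w(v)\Big].$$
The coefficient of $I_1(v)$ inside the bracket is at most $1/(250\kappa)$. Lemma 1 and $g(v)\ge1$ give the first claim.

For the second claim, (E2) gives
$$g(c)\le1+g(v)\big(\tfrac14+500\kappa(\|P_c\|_p+2\rho)\big).$$
We have $\sum_cw(c)\le w(v)$. Lemma 2 with $f=F$ gives $\mathbb E\sum_cw(c)\|P_c\|_p\le(3/D+\rho)w(v)$. The claim follows because $\frac14+1500\kappa/D+1500\kappa\rho\le\frac34$. □

**Lemma 4.** *Consider the candidates of one level and one charge $g\le\ell$. Let $I$ be the sum of their $L_p$ impurities and $W$ the sum of their weights. The roots formed from them satisfy $\sum_vI_p(v)\le60(I+\rho W)$.*

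*Proof.* For each candidate $c$, let $q(c)$ be a state whose suffix distribution is nearest to $P_c$ in $L_p$, and let $\Delta_c$ be that distance. Then $w(c)\Delta_c\le I_p(c)$.

Among the candidates with a given value of $q(c)$, choose one with least $\Delta_c$ as a center. This selects at most $n$ centers, and each $c$ has estimated distance at most $2\Delta_c+2\rho$ from one of them. By (3), the optimum of the instance solved by the algorithm is at most $3(I+\rho W)$.

Let $z(c)$ be the center that the algorithm assigns to $c$. By (3) and (E2),
$$\sum_cw(c)\|P_c-P_{z(c)}\|_p\le\tfrac43\cdot7\cdot3(I+\rho W)+2\rho W=28I+30\rho W.$$
If a cluster with center $z$ is merged into $v$, then $P_v$ is the weighted average of the distributions $P_c$ in the cluster. The triangle inequality and convexity give, with sums over that cluster,
$$I_p(v)\le\sum_c\big(I_p(c)+w(c)\|P_c-P_v\|_p\big)\le\sum_c\big(I_p(c)+2w(c)\|P_c-P_z\|_p\big).$$
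The total over all clusters is at most $57I+60\rho W$. □

**Lemma 5.** *The hypothesis satisfies $\mathbb E\,\mathrm{KL}(P\|\widehat P)\le N^{-2}$.*

*Proof.* There are at most $n\ell^2$ roots. Consider the bounded random variables
$$S=\sum_{\text{roots }v}\frac{I_p(v)}{g(v)},\qquad R=\sum_{\text{candidates }c}w(c)g(c).$$

*Impurity.* The initial root has impurity zero. Divide the bound of Lemma 4 by the common charge, and sum over levels and charges. Then apply Lemma 3 to the roots in order of creation. With (2), this gives
$$\mathbb ES\le60\big(\mathbb ES/125+4n\rho L+\rho L\big),$$
so $\mathbb ES\le600n\rho L$.

By (4) with $r=1$, the nodes on one level of the tree of $v$ have total $L_1$ impurity at most $2I_1(v)\le4\kappa I_p(v)$. There are at most $\ell$ levels, and $g(v)\le\ell$. Hence
$$\mathbb E\sum_{\text{nodes }u}I_1(u)\le4\kappa\ell^2\,\mathbb ES\le2400\,\kappa n\rho L\ell^2.\tag{5}$$

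*The ground state.* Let $\Gamma$ be the probability that a string drawn from $P$ enters the ground state. This can happen in three ways.

1. The string has length at least $\ell$. This has probability at most $L/\ell$.
2. It reaches a candidate of charge above $\ell$. This has probability at most $R/\ell$. Merging preserves weights and charges, so $\sum_vw(v)g(v)\le1+R$. Lemma 3 and (2) give $\mathbb ER\le\frac34(1+\mathbb ER)+L$, and thus $\mathbb ER\le7L$.
3. It reaches a child $u\sigma$ with $\widehat w(u\sigma)\le\lambda^{j+1}$, so that $w(u\sigma)\le2\lambda^{j+1}$. If $u$ is not a root, then $w(u)\ge\lambda^j/2$, and so $w(u\sigma)\le4\lambda w(u)$. If $u$ is a root, we use $w(u\sigma)\le2\lambda$. The total is at most $\lambda|\Sigma|(4L+2n\ell^2)\le3\rho|\Sigma|n\ell^2$.

Consequently,
$$\mathbb E\Gamma\le8L/\ell+3\rho|\Sigma|n\ell^2.\tag{6}$$

*The divergence.* Put $\Lambda=\ln(8|\Sigma|/\rho)\ge1$. Every next symbol probability of the hypothesis is at least $e^{-\Lambda}$. For $a\in[0,1]$ and $b\in[e^{-\Lambda},1]$,
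$$a\ln(a/b)-a+b\le\Lambda|a-b|.$$
For $a<b$ this holds because the first term is nonpositive. For $a\ge b$ it follows from $b\ln(a/b)\le a-b$. So the divergence between a true and a hypothesized next symbol distribution is at most $\Lambda$ times their $L_1$ distance.

By the chain rule, $\mathrm{KL}(P\|\widehat P)$ is the sum of these divergences over all prefixes $x$, weighted by $\gamma(q_0,x)$. The prefixes in the ground state have total weight at most $L\Gamma$. At a node $u$, marginalization and (E3) give $\|\gamma(q,\cdot)-\widehat\gamma(u,\cdot)\|_1\le\|P_q-P_u\|_1+\rho$. Therefore
$$\mathrm{KL}(P\|\widehat P)\le\Lambda\Big(2L\Gamma+\sum_uI_1(u)+\rho L\Big).$$
By (5) and (6), the expectation of the bracket is at most
$$16L^2/\ell+2500\,\rho\kappa n|\Sigma|L\ell^2\le0.16N^{-3}+250N^{-9}\le0.2N^{-3}.$$
Finally, $\Lambda\le21\ln N\le5N$, since $N\ge10$. □

**Lemma 6.** *Estimates satisfying (E1)–(E3) can be computed throughout the run in time $N^{O(\kappa p')}$, from statistical queries of tolerance $\alpha=\lambda^{D+3}/(64L|\Sigma|)$.*

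*Proof.* Whether a string has a prefix in $u\sigma$ is decided by running the graph built so far. One query therefore gives (E1).

Every node and candidate then has weight at least $\omega=\lambda^{D+1}/2$. By (2), there are at most $2L/\omega=N^{O(\kappa p')}$ of them. The probability of an event under any of their suffix distributions is estimated by a ratio of two answers, with error at most $4\alpha/\omega=\beta$, where $\beta=\lambda^2/(8L|\Sigma|)$.

For (E2), search the tree of strings $y$, starting from the empty string. Keep $y$ and examine its children if the estimate of $\langle P_c^y\rangle$ is at least $\lambda/2$. Kept strings have $\langle P_c^y\rangle\ge\lambda/4$. Since $\sum_y\langle P_c^y\rangle\le L$, there are at most $4L/\lambda$ of them. Every $s$ with $P_c(s)\ge\lambda$ is kept. Let $\widehat P_c(s)$ be the estimate of $P_c(s)$ on kept strings, and zero elsewhere. By (1), the $L_p$ error is at most $\lambda^{1/p'}+4L\beta/\lambda\le\rho$.

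For (E3), estimate the $|\Sigma|+1$ probabilities, replace negative values by zero, and normalize. The $L_1$ error is at most $4|\Sigma|\beta\le\rho/2$. Then mix in the uniform distribution with weight $\rho/4$. □

Lemmas 5 and 6 and Markov's inequality prove the statistical query version of Theorem 1, with failure probability at most $N^{-2}/\varepsilon\le\delta/2$.

For the sample version, answer each query from a fresh sample of size $N^{O(\kappa p')}$, and halt if the time bound is exceeded. Compare this run with one in which every answer of error above $\alpha$ is replaced by the exact value. The preceding analysis applies to the second run. By Hoeffding's inequality and a union bound, the two runs differ with probability at most $\delta/2$. Theorem 1 follows. □

## C Proofs of the Lower Bounds

### C.1 The Automata

Fix integers $m,k,r\ge2$ and $d\ge1$, and a number $\theta\in(0,1]$. Put $T=kd$. The positions $t=0,\dots,T-1$ are divided into $k$ consecutive *blocks* of length $d$, numbered $1,\dots,k$. The alphabet consists of $m$ *letters* and four *hints* $(1,\pm1)$, $(2,\pm1)$. A *key* $h$ consists of a sign $b_0$ and, for each position $t$, a function $h_t$ from letters to $\{\pm1\}$.

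There are states $(t,b,a)$ for $0\le t<T$ and $b,a\in\{\pm1\}$, a halting state, and a sink. We call $b$ the *mask* and $a$ the *running product*. The initial state is $(0,b_0,1)$. Let $\eta_i=\eta\,r^{i-k}$. A state $(t,b,a)$ in block $i$ behaves as follows.

- For each sign $e$, it emits $(1,e)$ with probability $\eta_i(1+\theta eb)/2$, and $(2,e)$ with probability $\eta_i(1+\theta eba)/2$. Hints lead to the halting state, which always terminates.
- It terminates with probability $\nu_t$.
- Otherwise it emits a uniform letter $x$. With $a'=a\,h_t(x)$, it moves to $(t+1,b,a')$, or to $(t+1,a',1)$ if $t$ ends a block. From $t=T-1$ it moves to the sink instead.

The sink terminates with probability $\nu_T$, and otherwise emits a uniform letter and stays. We use two settings:
$$\text{(I)}\quad\nu_t=0\ \ (t<T),\qquad\nu_T=1,\qquad\eta=\frac1{4d};$$
$$\text{(II)}\quad K=2dr,\qquad\nu_t=\frac{(1-1/K)^t}{4K}\ \ (t\le T),\qquad\eta=\frac{\nu_T}{8T}.$$
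In both we may take $n=4T+2$ and $L=T+2+1/\nu_T$. In (II), $\nu_T\ge e^{-k/r}/(4K)$.

Write $P_h$ for the generated distribution. Write $P_*$ for the distribution obtained with $\theta=0$, which does not depend on the key. The probability $\Pi$ of emitting a hint is the same for all of these distributions. In (I), $\Pi\ge1-(1-\frac1{2d})^d>1/3$. In (II), the last position is reached with probability at least $1-\sum_{t<T}\nu_t-2\eta T\ge1/2$, so $\Pi\ge\eta$.

**Lemma 7.** *For every key, the $L_\infty$-distortion is at most $6dr$. In setting (II), the same bound holds for the global $L_\infty$-distortion.*

*Proof.* Distinct states $(t,b,a)$ and $(t,b',a')$ in block $i$ differ in $b$ or in $ba$. The probabilities of some one-hint string therefore differ by $\theta\eta_i$. After reading the same letters, the two states agree from the end of block $i+1$ onwards. So their distributions differ only on strings ending with a hint in block $i$ or $i+1$. The $L_1$ distance is thus at most $4\theta d(1+r)\eta_i\le6dr\cdot\theta\eta_i$.

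In (I), the halting state and the sink have the same suffix distribution. Apart from this, the halting state is at $L_\infty$ distance at least $1/2$ from every other state, so these pairs have ratio at most 4. This proves the first claim.

In (II), it remains to compare states at positions $t<t'\le T$, where the sink has position $T$. The empty string shows that their $L_\infty$ distance is at least $\nu_t-\nu_{t'}\ge\nu_T/K$.

Set $\nu_s=\nu_T$ for $s>T$. Each difference $\nu_{s+1}-\nu_{s+2}$ is at most $(1-1/K)(\nu_s-\nu_{s+1})$. Hence
$$\sum_{s\ge0}(\nu_{t+s}-\nu_{t'+s})\le K(\nu_t-\nu_{t'}).$$
Couple the two runs step by step. If they have agreed for $s$ steps, they disagree at the next step with probability at most $\nu_{t+s}-\nu_{t'+s}+4\eta$. After $T$ agreeing steps they have terminated or are in the same state. The $L_1$ distance is therefore at most
$$2K(\nu_t-\nu_{t'})+8\eta T\le3K(\nu_t-\nu_{t'}),$$
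and $3K=6dr$. □

### C.2 Proof of Theorem 2

Take $\theta=1$ and a uniformly random key. The next lemma applies the second moment argument for parities (Kearns, 1993) to each block.

**Lemma 8.** *For every $\psi:\Sigma^*\to[0,1]$, we have $\mathbb E_h|P_h(\psi)-P_*(\psi)|\le\Delta$, where $\Delta=r^{1-k}+m^{-d/2}$.*

*Proof.* The distributions agree on strings without a hint. Let $\Pi_i$ be the probability of a hint in block $i$. For a string $z$ with such a hint,
$$P_h(z)-P_*(z)=P_*(z)\,b\,\chi,\tag{7}$$
where $b$ is the mask of block $i$, and $\chi$ is $e$ or $ea$ according to the type of the hint. The sign $\chi$ depends on the key only through block $i$. Block 1 contributes at most $\Pi_1\le2d\eta_1\le r^{1-k}$.

For $i\ge2$, let $x$ be the word occupying block $i-1$. The mask is $b(x)=\prod_th_t(x_t)$, with the product over that block. Under $P_*$, conditioned on a hint in block $i$, the word $x$ is uniform. Block $i$ therefore contributes
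$$\Pi_i\,m^{-d}\sum_xb(x)\Psi(x),$$
where $\Psi(x)\in[-1,1]$ is the conditional mean of $\chi\psi$ given $x$ and a hint in block $i$.

The function $\Psi$ is independent of the key of block $i-1$, and $\mathbb E\,b(x)b(x')=0$ for $x\ne x'$. So the contribution has second moment at most $\Pi_i^2m^{-d}$, and expected absolute value at most $\Pi_im^{-d/2}$. Summing over $i$ proves the lemma. □

Suppose that an algorithm of complexity $M$ learns every $P_h$ with $\delta=1/4$ and some $\varepsilon<\Pi^2/8$. Answer each query $\psi$ with $P_*(\psi)$. The queries and the hypothesis $H$ are then independent of $h$. By Lemma 8 and Markov's inequality, all the answers are valid for $P_h$ except with probability at most $M^2\Delta$.

Define
$$V=\sum_{z\text{ with a hint}}\big|\min\{H(z),2P_*(z)\}-P_h(z)\big|.$$
By (7), each $P_h(z)$ in this sum equals $0$ or $2P_*(z)$, with equal probability. Hence $V\le\|H-P_h\|_1$, $V\le2\Pi$, and $\mathbb EV=\Pi$. It follows that $V\ge\Pi/2$ with probability at least $1/3$. In that event, Pinsker's inequality gives $\mathrm{KL}(P_h\|H)\ge\Pi^2/8>\varepsilon$. Thus $1/3-M^2\Delta\le1/4$, that is,
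$$M\ge(12\Delta)^{-1/2}.\tag{8}$$

For (a), use setting (I) with
$$r=2,\qquad d=\lfloor\kappa/12\rfloor,\qquad k=d\lceil\log_2m\rceil+1,\qquad\varepsilon=1/100.$$
By Lemma 7, the distortion is at most $\kappa$. For fixed $\kappa$ and large $m$, we have $m\le N\le m^2$ and $\Delta\le2m^{-d/2}$. So (8) gives $M\ge m^{d/4}/5=N^{\Omega(\kappa)}$.

For (b), use setting (II) with
$$r=\big\lceil\sqrt{\kappa/\ln\kappa}\,\big\rceil,\qquad d=\lfloor\kappa/(6r)\rfloor,\qquad k=r\lceil\ln m\rceil+1,\qquad\varepsilon=\eta^2/10.$$
The global distortion is at most $\kappa$. For fixed $\kappa$, we have $n=O(\log m)$, $L=O(m)$ and $1/\eta=O(m\log m)$. Hence $m\le N\le m^5$ for large $m$. Moreover $\Delta\le m^{-r\ln r}+m^{-d/2}$, and both $r\ln r$ and $d$ are $\Theta(\sqrt{\kappa\ln\kappa})$. Now (8) gives the claim. □

### C.3 Proof of Theorem 3

Take $\theta$ from the noisy parity assumption. Use setting (II) with letters $\{0,1\}$ and $k=r=d$. Then $L$ and $1/\eta$ are polynomial in $d$, and the global distortion is at most $6d^2\le2n$.

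Choose independent uniform secrets $s_1,\dots,s_k\in\{0,1\}^d$. Put $b_0=1$, and let $h_t(x)=(-1)^{s_{i,j}x}$ when $t$ is the $j$th position of block $i$. If block $i$ contains the word $x$, the mask of block $i+1$ is $(-1)^{s_i\cdot x}$.

We first show that samples from $P_h$ and $P_*$ are computationally indistinguishable. Let $P^{(i)}$ be obtained by replacing $\theta$ with $0$ in blocks $1,\dots,i$. Then $P^{(0)}=P_h$ and $P^{(k)}=P_*$. The distance $\|P^{(0)}-P^{(1)}\|_1\le d^{1-d}$ is negligible.

For $1\le i<k$, suppose we are given one of the two sources of pairs $(x,y)$ in the assumption. Choose $s_{i+1},\dots,s_k$ ourselves. To produce a sample, draw a string from $P_*$ and modify it as follows.

- If it has a hint in block $i+1$, take a fresh pair $(x,y)$ and overwrite block $i$ with $x$. Set the sign of the hint to $y$ for type 1 and to $ya$ for type 2, where the running product $a$ is computed from $s_{i+1}$.
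- If it has a hint in a later block, redraw the sign of the hint with the correct bias. This uses only secrets that we chose.
- Otherwise leave it unchanged.

Noisy parity pairs yield exactly $P^{(i)}$, with the unknown secret as $s_i$. Uniform pairs yield exactly $P^{(i+1)}$. By the hybrid argument, with $i$ chosen at random, no polynomial-time algorithm distinguishes $P_h$ from $P_*$ with non-negligible advantage.

Now suppose there is an efficient learner. Run it on the unknown source with $\varepsilon=(\theta\eta)^2/32$ and $\delta=1/4$, imposing the polynomial time bounds on the learner and on its hypothesis $H$. Let $E=\{z:H(z)>P_*(z)\}$.

If the source is $P_h$, then with probability at least $3/4$ we have $\|H-P_h\|_1\le\theta\eta/4$. Since $\|P_h-P_*\|_1=\theta\Pi\ge\theta\eta$, it follows that
$$P_h(E)-P_*(E)\ge\tfrac12\|H-P_*\|_1-\tfrac12\|H-P_h\|_1\ge\theta\eta/4.$$
If the source is $P_*$, the corresponding difference is zero for every set $E$. Polynomially many fresh samples estimate the difference to within $\theta\eta/10$ with probability at least $0.99$. This distinguishes the two sources with constant advantage, a contradiction. □
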